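# Texture Based Interior Tomography

Claude

*Autonomous unpublished manuscript*

## Abstract

Exact solutions of the interior problem usually require the image to be simple somewhere in the region of interest (ROI), for example known or piecewise constant. We study images $f=F(X)$ that may be rough everywhere. Here $X$ is a homogeneous texture of Hölder order $H>0$, such as a sample of a Gaussian Matérn field, and $F$ is a grey-level map. For Matérn textures and a locally bounded $F$ that is smooth on a dense open set, interior data determine $f$ almost surely if and only if the graph of $F$ contains no sloping straight segment. Suppose further that the model holds on the whole object, and that $F$ is smooth with $F'F''\ne0$. We give an algorithm that uses $H$ but not $F$ and recovers the *entire object* from an arbitrarily small ROI or an arbitrarily narrow angular range. In white noise of level $\sigma\to0$, its error is at most $K^{-H/(H+1)+\varepsilon}$, where $K\asymp\sigma^{-2/(2H+3)}$. On compact subsets of the ROI the bound improves to $K^{-\min(H,1)+\varepsilon}$. Both exponents are optimal for Matérn textures, even when $F$ is known.

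**Keywords:** Computed tomography (CT); interior tomography; limited angle; texture; random field; optimal rate

## I. Introduction

It is generally accepted that exact interior reconstruction needs an image that is simple in some part of the ROI. A known sub-region suffices (Ye *et al*., 2007; Kudo *et al*., 2008). Yu and Wang (2009) replaced it by piecewise constancy and minimized the total variation. Later work covered piecewise polynomials (Yang *et al*., 2010), restrictions of real-analytic functions (Katsevich *et al*., 2012), and local solutions of differential equations with constant coefficients (Ilmavirta and Mönkkönen, 2022). Katsevich *et al*. also proved stability for a polynomial ROI. Yu and Wang expected much more, namely that strong prior knowledge, even with only an implicit sparse representation, should give exact and stable reconstruction with high probability. A demanding test of this expectation is a textured object, which is rough at every point and in every direction.

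It is also generally accepted that the object outside the ROI cannot be recovered stably. The data see a singularity only along a measured line normal to its direction (Quinto, 1993), and invisible singularities make the worst case severely ill-posed (Koch *et al*., 2021). The same obstacle governs limited-angle CT. Gaussian priors have been analyzed for complete data (Monard *et al*., 2019) and applied to limited data (Purisha *et al*., 2019). As we show, a Gaussian Matérn prior does not even restore uniqueness in the interior problem.

In this paper we prove that a nonlinear grey-level map removes both obstacles. If $f=F(X)$ and $X$ is homogeneous, the fine oscillations of $f$ have local energy $F'(X)^2$. One visible direction suffices to measure this energy, and when $F$ is nonlinear the energy reveals the grey level. This leads to a uniqueness theorem that contains the piecewise constant case (Theorem 2.1), and to a necessary and sufficient condition for Matérn textures (Theorem 2.2). For unknown smooth $F$ with $F'F''\neq0$, it gives polynomial rates inside and outside the ROI (Theorem 3.1). Their exponents cannot be improved for Matérn textures (Theorem 2.3).

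Measuring local energy from one realization is a known technique (Istas and Lang, 1997). In inverse scattering, Lassas *et al*. (2008) and Caro *et al*. (2019) recovered the local strength of a random potential in this way. We use it to recover the realization itself, including its invisible singularities. We also borrow paralinearization from Bony (1981) and the idea of the van Trees inequality (Gill and Levit, 1995). Section II treats uniqueness and lower bounds, Section III develops the algorithm, and Section IV discusses the scope of the results.

## II. Theoretical Analysis

Let $\Omega$ be the open unit disk, and let the ROI $\omega$ be any open disk with $\bar\omega\subset\Omega$. Images vanish outside $\Omega$. We write $Rf(s,\theta)$ for the integral of $f$ over the line $x\cdot\theta=s$.

A *scan* is an open set $\mathcal L\subset(-2,2)\times S^1$, invariant under $(s,\theta)\mapsto(-s,-\theta)$, whose lines cover $\bar\Omega$. Examples are the interior scan $\mathcal L_\omega$ of all lines meeting $\omega$, every limited-angle scan, and the complete scan.

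With the ramp filter $\Lambda=|D_s|$, filtered backprojection (FBP) reads

$$\langle h,\varphi\rangle=\langle Rh,B\varphi\rangle,\qquad B\varphi=(4\pi)^{-1}\Lambda R\varphi, \tag{1}$$

for integrable $h$ and Schwartz $\varphi$. The Fourier slice theorem also gives

$$\|Rh\|_2^2=c\int|\hat h|^2|\xi|^{-1}d\xi,\qquad \|B\varphi\|_2^2=c'\int|\hat\varphi|^2|\xi|\,d\xi. \tag{2}$$

Call $g\in L^1(\Omega)$ a *null function* if $Rg=0$ on $\mathcal L_\omega$. The first lemma collects known facts.

### Lemma 2.1

*A nonzero null function is real-analytic in $\omega$ and is not constant on any disk in $\omega$. Some null function in $C_c^\infty(\Omega)$ has no zero in $\omega$.*

**Proof**—Off the diagonal, $\Lambda$ has kernel $-1/(\pi(s-t)^2)$. Hence Eq. (1) gives

$$g(x)=-\frac1{4\pi^2}\iint_{(s,\theta)\notin\mathcal L_\omega}\frac{Rg(s,\theta)}{(s-x\cdot\theta)^2}\,ds\,d\theta,\qquad x\in\omega, \tag{3}$$

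which is analytic.

Ilmavirta and Mönkkönen (2022, Theorem 1.4) show that a compactly supported distribution is zero if, for some nonempty open set, it is annihilated there by a nonzero differential operator with constant coefficients and has zero integrals on all lines meeting that set. This excludes a $g$ that is constant on a disk in $\omega$.

Finally, move the origin so that $\omega=\{|x|<a\}$. Take a smooth, even, nonzero $p\ge0$ supported where $|s|$ is slightly larger than $a$. Abel inversion gives a radial $g\in C_c^\infty(\Omega)$ with $Rg=p$ (Natterer, 2001). By Eq. (3), $g<0$ in $\omega$. ∎

Now let us define the image model. Fix $H>0$ and put $\beta=\min(H,1)$. The scale $k$ runs through powers of 2. We write $a_k\prec b_k$ if, for every $\varepsilon>0$, we have $|a_k|\le k^\varepsilon b_k$ for all large $k$. For random $a_k$ this inequality may fail with probability $O(k^{-\infty})$. For functions it is meant uniformly.

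A *filter* is a real, even function $\psi$ with

$$\hat\psi\in C_c^\infty(\{1<|\xi|<2\}),\qquad (2\pi)^{-2}\int\hat\psi^2|\xi|^{-2-2H}d\xi=1.$$

Fix a countable family $\mathcal P$ of filters such that every open double cone contains the spectrum of one of them. Put $\psi_k(x)=k^2\psi(kx)$ and

$$\|M\|_*=\sup\{|\langle M,\varphi\rangle|:\ \varphi\text{ Lipschitz},\ \operatorname{supp}\varphi\subset2\Omega,\ \|\varphi\|_1+\|\nabla\varphi\|_1\le1\}.$$

A *texture* is a compactly supported function $X$ that belongs to the Hölder space $C^s(\mathbb R^2)$ for all $s<H$ and satisfies, for every $\psi\in\mathcal P$,

$$\|Z_k^2-1\|_*\prec k^{-1},\qquad Z_k=k^H\psi_k*X. \tag{4}$$

This deterministic condition says that the fine-scale energy of $X$ is evenly spread. The Hölder condition gives $Z_k\prec1$. By Eq. (4), a texture is not constant on any disk in $\Omega$.

To produce textures, and later to handle noise, we use a standard fact.

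**(G)** Let a smooth random field $G_k$ on a fixed disk take values in the sum of the first and second Wiener chaoses. If $G_k(x)$ and $\nabla G_k(x)$ have standard deviations at most $b_k$ and $k^Cb_k$, then $G_k\prec b_k$.

Indeed, all moments are comparable by hypercontractivity (Nualart, 2006), and one applies the Sobolev inequality with a large exponent on disks of radius $k^{-C}$.

### Lemma 2.2

*Let $M_k$ be a tempered random field with values in the sum of the first two chaoses and spectrum in $\{|\xi|\le4k\}$. If $E\langle M_k,\varphi\rangle^2\le b_k^2\|\varphi\|_2^2$ for Schwartz $\varphi$, then $\|M_k\|_*\prec b_k$. In particular,*

$$\|N_k^2-EN_k^2\|_*\prec k^{-1}$$

*for a centered stationary Gaussian field $N_k$ with spectral density $O(k^{-2})$ supported in $\{|\xi|\le2k\}$.*

**Proof**—Write $G=(1-\Delta)^{-1}M_k=\gamma_k*M_k$, where $\hat\gamma_k$ is $(1+|\xi|^2)^{-1}$ smoothly cut off beyond $|\xi|=5k$. Since

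$$\|\partial^\alpha\gamma_k\|_2\lesssim k^{(|\alpha|-1)_+}\sqrt{\log k},$$

fact (G) gives $G,\nabla G\prec b_k$ on $2\Omega$. The first claim follows from $\langle M_k,\varphi\rangle=\langle G,\varphi\rangle+\langle\nabla G,\nabla\varphi\rangle$.

The spectral density of $N_k^2-EN_k^2$ is a constant times the convolution square of that of $N_k$. It is therefore $O(k^{-2})$, which gives the second claim. ∎

The *Matérn field* is the centered stationary Gaussian field with covariance

$$(2\pi)^{-2}\int e^{i\xi\cdot x}S(\xi)\,d\xi,\qquad S(\xi)=(1+|\xi|^2)^{-1-H}.$$

Its Cameron–Martin space $\mathfrak h$ is the $L^2$ Sobolev space of order $1+H$.

### Lemma 2.3

*Almost surely, the Matérn field agrees on $3\Omega$ with a texture.*

**Proof**—The paths are locally $C^s$ for all $s<H$ and have at most polynomial growth. For the stationary field, $Z_k$ has variance $1+O(k^{-2})$ and spectral density $O(k^{-2})$. Lemma 2.2 and the Borel–Cantelli lemma give Eq. (4) almost surely, for all $\psi\in\mathcal P$. A smooth cutoff equal to 1 on $3\Omega$ changes $Z_k$ by $O(k^{-\infty})$ on $2\Omega$. ∎

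The next lemma is a quantitative form of Bony's paralinearization.

### Lemma 2.4

*Let $X$ be a texture and $\psi\in\mathcal P$. For every $\varepsilon>0$ there is $m=m(H,\varepsilon)\geq 2$ such that*

$$\|k^H\psi_k*F(X)-F'(X)Z_k\|_\infty\le Ck^{-\beta+\varepsilon}\|F\|_{C^m(\mathbb R)}, \tag{5}$$

*with $C$ independent of $F$ and $k$. If $f\in L^1(\Omega)$ equals $F(X)$ on a disk $D\subset\Omega$, with $F$ smooth, then*

$$(k^H\psi_k*f)^2\longrightarrow F'(X)^2\quad\text{as distributions on }D. \tag{6}$$

**Proof**—Assume $\|F\|_{C^m}\le1$ and fix a small $\tau>0$. Split $X=X_<+X_>$, where $X_<$ is a smooth Fourier truncation to $|\xi|\le k^{1-\tau}$. Then

$$X_>\prec k^{-(1-\tau)H},\qquad\nabla X_<\prec k^{1-\beta},\qquad|\partial^\alpha X_<|\lesssim k^{(1-\tau)|\alpha|}.$$

Expand

$$F(X)=F(X_<)+F'(X_<)X_>+O(X_>^2).$$

All moments of $\psi$ vanish, so $\psi_k*F(X_<)=O(k^{-\tau m})$. Since $\psi_k*X_>=\psi_k*X$,

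$$\psi_k*(F'(X_<)X_>)=F'(X_<)\,\psi_k*X+O(k^{-1}\|\nabla X_<\|_\infty\|X_>\|_\infty).$$

Also $F'(X_<)=F'(X)+O(|X_>|)$. After multiplication by $k^H$, the total error is $\prec k^{H-\tau m}+k^{-\beta+2\tau H}$. Choosing $\tau$ and then $m$ proves Eq. (5).

For Eq. (6), note that $\psi_k*(f-F(X))=O(k^{-\infty})$ locally in $D$. By Eq. (4), the positive measures $Z_k^2dx$ converge weakly to $dx$, so they may be tested against the continuous function $F'(X)^2\varphi$. Now use Eq. (5) and $Z_k\prec1$. ∎

Call $f\in L^1(\Omega)$ *piecewise textured* if every nonempty open subset of $\omega$ contains a disk $D$ on which $f=F(X)$, for a texture $X$ and a smooth $F$. Both $X$ and $F$ may vary with $D$, and nothing is assumed outside $\omega$. Call $f$ *nondegenerate* if, for at least one such disk, $F$ is either constant or non-affine on the interval $X(D)$. Piecewise constant images have both properties.

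### Theorem 2.1

*Let $f_1$ and $f_2$ be piecewise textured, with $f_1$ nondegenerate. If $Rf_1=Rf_2$ on $\mathcal L_\omega$, then $f_1=f_2$ almost everywhere in $\Omega$.*

**Proof**—Suppose that the null function $g=f_2-f_1$ is nonzero. Start from a disk witnessing nondegeneracy and shrink it, using Lemma 2.1. We obtain a disk $D$ such that:

- either $F_1$ is constant on $X_1(D)$, or $F_1'F_1''\ne0$ there;
- $f_i=F_i(X_i)$ on $D$ for $i=1,2$;
- on $\bar D$, the gradient $\nabla g$ is nonzero and is parallel to no vector in the spectrum of a fixed $\psi\in\mathcal P$.

Because $g$ is smooth in $D$, Eq. (6) gives

$$F_1'(X_1)^2=F_2'(X_2)^2\quad\text{on }D.$$

If $F_1$ is constant, then $F_2'=0$ on the interval $X_2(D)$. Thus $g$ is constant on $D$, a contradiction.

Otherwise each $F_i$ is invertible on $X_i(D)$. With $V_i=(F_i'\circ F_i^{-1})^2$ we get

$$V_1(f_1)=V_2(f_1+g). \tag{7}$$

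Choose a rectangle in $D$ in smooth local coordinates $(g,t)$. We claim that $f_1$ depends on $t$ there. If it did not, take a smooth cutoff $\chi$ supported in the rectangle. Integration by parts in $t$ would show that $\widehat{\chi f_1}$ decays rapidly in the cone generated by $\operatorname{supp}\hat\psi$. Then $\psi_k*f_1=O(k^{-\infty})$ locally, contrary to Eq. (6).

Hence $f_1$ takes two different values on one level arc of $g$. By continuity and the intermediate value theorem on the neighboring arcs, the image of $(f_1,g)$ contains an open rectangle. On it, Eq. (7) says $V_1(y)=V_2(y+c)$. Comparing $(y,c)$ with $(y+h,c-h)$ shows that $V_1$ is locally constant. This contradicts $V_1'=2F_1''\circ F_1^{-1}\ne0$. ∎

For a random image, we say that the data *determine it almost surely* if, on some measurable set of paths of probability one, equal data imply equal images.

### Theorem 2.2

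*Let $X$ be the Matérn field. Let $F$ be Borel, locally bounded, and smooth on a dense open subset of $\mathbb R$. The data on $\mathcal L_\omega$ determine $f=F(X)1_\Omega$ almost surely if and only if there is no interval on which $F$ is affine and nonconstant. If such an interval exists, even $f|_\omega$ is not determined almost surely.*

**Proof**—Suppose that no such interval exists. A texture maps each disk in $\omega$ onto a nontrivial interval. It therefore maps some smaller closed disk into the open set where $F$ is smooth. Thus $F(X)1_\Omega$ is piecewise textured and nondegenerate for every texture. Lemma 2.3 and Theorem 2.1 apply.

Conversely, let $F$ have constant slope $p\ne0$ on an open interval. The law of $X$ has full support in $C(\bar\Omega)$, so with positive probability $X(\bar\Omega)$ lies in the middle third of that interval. Let $g$ be a small multiple of the smooth null function in Lemma 2.1. On this event,

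$$F(X+g/p)=F(X)+g\quad\text{on }\Omega.$$

These two images have the same data and differ in $\omega$. Since $g\in\mathfrak h$, the Cameron–Martin theorem shows that any set of paths of probability one almost surely contains both $X$ and $X+g/p$. ∎

For increasing $F$, the graph of $F$ is, up to scale, the normal quantile plot of the grey levels. The criterion says that this plot has no sloping straight piece. Log-normal and thresholded fields satisfy it, and Gaussian fields do not.

Next, let us consider noisy data

$$Y=Rf|_{\mathcal L}+\sigma W, \tag{8}$$

where $W$ is Gaussian white noise, independent of $f$. Let $K$ be the largest power of 2 not exceeding $\sigma^{-2/(2H+3)}$, and put

$$w=K^{-1/(H+1)},\qquad\text{so that}\qquad w^H=(Kw)^{-1}=K^{-H/(H+1)}.$$

We first ask what no algorithm can do. In the next two lemmas, $X$ is the Matérn field and $f=F(X)1_\Omega$. We assume that $F'$ is smooth, positive, and equal to 1 outside a compact set. The Malliavin derivative with respect to $X$ is denoted by $\mathcal D$.

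### Lemma 2.5

*Let $\varphi\in L^2(\Omega)$. Let $u\in\mathbb D^{1,2}(\mathfrak h)$ be a function of $X$, supported in $\Omega$, with $\langle F'(X)u,\varphi\rangle\ge c>0$. Put*

$$I(u)=E\|u\|_{\mathfrak h}^2+E\|\mathcal Du\|_{HS}^2+\sigma^{-2}E\|R(F'(X)u)\|_{L^2(\mathcal L)}^2.$$

*Then every estimator $T(Y)$ satisfies*

$$P(|T-\langle f,\varphi\rangle|<r)\le2\pi r\sqrt{I(u)}/c.$$

**Proof**—By approximation in probability, we may take $T$ to be a smooth compactly supported function of finitely many coordinates of $Y$. Put

$$e=\langle f,\varphi\rangle-T,\qquad\Psi=\arctan(e/r),\qquad v=\sigma^{-1}R(F'(X)u)|_{\mathcal L}.$$

Differentiating $(X,W)$ in the direction $(u,-v)$ leaves $Y$ unchanged. The derivative of $\Psi$ in this direction is therefore at least $(c/2r)1_{\{|e|<r\}}$.

By Gaussian integration by parts, this derivative has expectation $E[\Psi\,(\delta(u)-\langle W,v\rangle)]$. The divergence $\delta(u)$ satisfies $E\delta(u)^2\le E\|u\|_{\mathfrak h}^2+E\|\mathcal Du\|_{HS}^2$ (Nualart, 2006, Proposition 1.3.1). As $|\Psi|\le\pi/2$, the expectation is at most $\pi\sqrt{I(u)}$. ∎

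We now construct a direction $u$ that adds an almost invisible function to $f$. Split $X=X^\flat+X^\sharp$ into the independent fields with frequencies $|\xi|\le K$ and $|\xi|>K$. Write $e_\xi(x)=e^{i\xi\cdot x}$.

### Lemma 2.6

*Let $\varphi\in C_c^\infty(\Omega)$, possibly depending on $K$, satisfy $\|\varphi\|_2\lesssim1$ and $\|\varphi\|_{\mathfrak h}\lesssim K$. Assume one of the following:*

*(a) $H\ge1$ and $R\varphi=0$ on $\mathcal L$;*

*(b) $\|R(\varphi e_\xi)\|_{L^2(\mathcal L)}=O(K^{-\infty})$ uniformly for $|\xi|\le c/w$, with $c>0$ fixed.*

*Then $u=\varphi/F'(X^\flat)$ satisfies $I(u)\lesssim K^2$.*

**Proof**—Put $b=1/F'$. Each of $F'$, $b$ and $b'$ is the Fourier transform of a finite measure with all moments finite. By Minkowski's inequality it suffices to estimate pure exponentials, with constants polynomial in their parameters $s,t$. We suppress such constants.

If a stationary field $V$ has uncentered spectral measure $\mu$, then for each of the Hilbert seminorms below,

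$$E\|\varphi V\|^2=\int\|\varphi e_\xi\|^2\mu(d\xi).$$

The Gaussian characteristic function shows that $e^{isX^\flat}$ has the spectral probability measure

$$\mu_s=e^{-\lambda}\sum_{n\ge0}\frac{\lambda^n}{n!}\,p^{*n},\qquad\lambda=s^2\operatorname{Var}X^\flat(0),$$

where $p$ is the probability density proportional to $S1_{\{|\xi|\le K\}}$. We have $\int|\xi|^{2+2H}p\lesssim K^2$. If $n$ vectors sum to $\xi$, one has length at least $|\xi|/n$, so $p^{*n}(\xi)\lesssim n^{3+2H}|\xi|^{-2-2H}$. Consequently,

$$\int|\xi|^{2+2H}\mu_s(d\xi)\lesssim K^2,\qquad\frac{d\mu_s}{d\xi}\lesssim|\xi|^{-2-2H}\quad(\xi\ne0). \tag{9}$$

The first bound gives $E\|u\|_{\mathfrak h}^2+E\|a\|_{\mathfrak h}^2\lesssim K^2$, where $a=\varphi b'(X^\flat)$. The operator $\mathcal Du$ truncates to frequencies at most $K$ and then multiplies by $a$. Using $S(\xi)^{-1}\lesssim S(\eta)^{-1}+S(\xi-\eta)^{-1}$, we obtain

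$$\|\mathcal Du\|_{HS}^2=C\iint_{|\eta|\le K}|\hat a(\xi-\eta)|^2\frac{S(\eta)}{S(\xi)}\,d\xi\,d\eta\lesssim K^2\|a\|_2^2+\|a\|_{\mathfrak h}^2.$$

This shows that $u\in\mathbb D^{1,2}(\mathfrak h)$ and bounds the first two terms of $I(u)$.

Since $\sigma^{-2}\asymp K^{2H+3}$, it remains to prove

$$E\|R(F'(X)u)\|^2_{L^2(\mathcal L)}\lesssim K^{-1-2H}.$$

Write $F'(X)u=\varphi+\varphi V$, with $V=(F'(X)-F'(X^\flat))b(X^\flat)$. The term $\varphi$ is negligible by assumption. The field $V$ is a superposition of the fields $e^{isX^\flat}(e^{itX^\sharp}-1)$. By independence and the same exponential series, their spectral measures are

$$(1-e^{-\lambda'/2})^2\mu_s+\mu_s*\nu_t,\qquad\lambda'=t^2\operatorname{Var}X^\sharp(0)\lesssim K^{-2H}. \tag{10}$$

Here $\nu_t$ is the sum of the terms $n\ge1$ in the series for $e^{itX^\sharp}$. It has mass $O(K^{-2H})$ and density $O(K^{-2-2H})$. So does $\mu_s*\nu_t$.

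If a measure $\mu$ has mass at most $M_1$ and density at most $M_\infty$, then $\sup_\eta\int|\xi+\eta|^{-1}\mu(d\xi)\lesssim\sqrt{M_1M_\infty}$. By Eq. (2),

$$\int\|R(\varphi e_\xi)\|_2^2\,\mu(d\xi)\lesssim\sqrt{M_1M_\infty}. \tag{11}$$

Thus the second measure in Eq. (10) contributes $O(K^{-1-2H})$.

The first measure carries the factor $O(K^{-4H})$. In case (a) this suffices, because $\|R(\varphi e_\xi)\|_2\lesssim1$. In case (b) the frequencies $|\xi|\le c/w$ are negligible. On the others, $\mu_s$ has density $O(w^{2+2H})=O(K^{-2})$ by Eq. (9). Then Eq. (11) gives the contribution $O(K^{-4H-1})$. ∎

### Theorem 2.3

*Let $X$ be the Matérn field, let $F$ be smooth with $F'$ nowhere zero, and let $f=F(X)1_\Omega$. Let $D\subset\Omega$ be a disk. Consider the following cases:*

*(i) $\gamma=H$, for any scan;*

*(ii) $\gamma=\min(H,1)$, if $\mathcal L=\mathcal L_\omega$ and $D\subset\omega$;*

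*(iii) $\gamma=H/(H+1)$, if $D$ meets a line outside the closure of $\mathcal L$.*

*In each case, if $r=o(K^{-\gamma})$, every estimator $\hat f(Y)$, even one that uses $F$, satisfies*

$$P(\|\hat f-f\|_{L^2(D)}\le r)\to0\qquad(\sigma\to0).$$

**Proof**—We may assume $F'>0$. Changing $F$ outside $[-M,M]$ changes the probability by at most $P(\sup_\Omega|X|>M)$, which tends to zero with $M$. We may therefore assume that Lemmas 2.5 and 2.6 apply.

Suppose that $\varphi_1,\dots,\varphi_n\in L^2(D)$ satisfy Bessel's inequality with a fixed constant. Suppose also that Lemma 2.5 applies to each, with a fixed $c$ and $I(u_j)\le I$. If the error is at most $r$, then at least half of the numbers $|\langle\hat f-f,\varphi_j\rangle|$ are below $Cr/\sqrt n$. Markov's inequality gives

$$P(\|\hat f-f\|_{L^2(D)}\le r)\lesssim r\sqrt{I/n}. \tag{12}$$

For (i), take $n\asymp K^2$ disjoint $L^2$-normalized bumps of width $1/K$, and put $u_j=\varphi_j$. Cauchy–Schwarz along lines gives $\|R(F'(X)\varphi_j)\|_2^2\lesssim1/K$. Hence $I\lesssim K^{2+2H}$, and Eq. (12) is $O(rK^H)$.

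For (ii), case (i) lets us assume $H\ge1$. Take the smooth null function $g$ of Lemma 2.1, with $n=1$, $\varphi_1=g1_D$ and $u_1=g/F'(X^\flat)$. Then $\langle F'(X)u_1,\varphi_1\rangle\gtrsim\int_Dg^2>0$. By Lemma 2.6(a), Eq. (12) is $O(rK)$.

For (iii), let $\theta_0$ be the normal of the missing line. There are a nonzero $\chi\in C_c^\infty(D)$ and a small $\alpha>0$ such that no line of $\mathcal L$ meeting $\operatorname{supp}\chi$ has its normal within angle $2\alpha$ of $\pm\theta_0$. Put

$$\varphi_j=\chi\cos(\xi_j\cdot x),\qquad u_j=\varphi_j/F'(X^\flat).$$

Here $\xi_j$ runs over the $n\asymp w^{-2}$ points of $\mathbb Z^2$ with $1\le w|\xi_j|\le2$ that lie within angle $\alpha$ of $\theta_0$. Orthogonality on $[-\pi,\pi]^2$ gives Bessel's inequality. Also $\|\varphi_j\|_2\asymp1$ and $\|\varphi_j\|_{\mathfrak h}\lesssim w^{-1-H}=K$.

Integration by parts along the measured lines verifies hypothesis (b) of Lemma 2.6. Thus Eq. (12) is $O(rKw)=O(rK^{H/(H+1)})$. ∎

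Case (iii) applies to every disk outside the ROI of an interior scan, and to every disk in a limited-angle scan.

## III. Algorithm Development

We now attain these exponents without knowing $F$. Let $f=F(X)1_\Omega$, where $X$ is any fixed texture, $F$ is smooth, and $F'F''\ne0$ on the interval $J=X(\bar\Omega)$. The *local energy* is

$$A=F'(X)^2.$$

Since $(F')^2$ has a nonzero derivative on $J$, we have $f=U_0(A)$ on $\Omega$ for some unknown $U_0\in C_c^\infty(\mathbb R)$. The algorithm first measures $A$ and then fits $U_0$ to the data. It uses the following ingredients.

**Local filters.** Cover $\bar\Omega$ by finitely many small disks $O_i$, with a smooth partition of unity $\chi_i$. Since $\mathcal L$ is a scan, we can choose these disks, filters $\psi^i\in\mathcal P$ and $d_0>0$ so that the lines

$$\{(s,\theta):\ |s-x\cdot\theta|\le d_0,\ x\in\bar O_i,\ \theta\text{ a direction of }\operatorname{supp}\hat\psi^i\}$$

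form a compact subset of $\mathcal L$. For $x\in O_i$, consider

$$k^HB[\psi^i_k(x-\cdot)](s,\theta)=k^{H+2}(B\psi^i)(k(s-x\cdot\theta),\theta).$$

Let $q^i_{k,x}$ be this function, smoothly cut off to $|s-x\cdot\theta|\le d_0$. Since $B\psi^i$ is Schwartz in $s$, the cutoff changes it by $O(k^{-\infty})$.

**Data seminorm.** Fix $\zeta\in C_c^\infty(\mathcal L)$ equal to 1 on these compact sets. Let $\|y\|_{\mathcal L}$ be the Sobolev norm of order $-3$ of $\zeta y$.

**Boundary cutoff.** Let $\ell\ge1$ be minimal with $\int_{|x|>\ell}|\psi^i|\le K^{-H-1}$ for all $i$. Then $\ell\prec1$. Put $\Omega_K=\{|x|\le1-\ell/K\}$. Let $\chi^K$ be the radial piecewise linear cutoff that falls from 1 at $|x|=1-2\ell/K$ to 0 at $|x|=1-\ell/K$.

**Smoothing kernels.** Choose a smooth $\rho(x,z)$, supported in $|z+x|\le1/2$, such that $\int P(z)\rho(x,z)\,dz=P(0)$ for polynomials of degree at most $H$. One can take $\rho=\sum_{|\alpha|\le H}x^\alpha\rho_\alpha(z+x)$, with bumps $\rho_\alpha$ dual to the monomials. Also fix a real, even $\kappa$ with $\hat\kappa\in C_c^\infty$ equal to 1 near zero, and put $\kappa_L(x)=L^2\kappa(Lx)$.

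Given a small $\tau>0$, take $m=m(H,\tau)$ from Lemma 3.2 below. The algorithm is as follows.

1. Compute $y_i(x)=\langle Y,q^i_{K,x}\rangle$ and $\nu_i=\sigma^2\|K^HB\psi^i_K\|_2^2$.
2. Form the raw energy $Q=\sum_i\chi_i(y_i^2-\nu_i)$.
3. Smooth it: $\hat A(x)=\int Q(x+wz)\rho(x,z)\,dz$ for $x\in\Omega$.
4. For a function $U$ of one variable, define the image $T_U=1_\Omega\,[U(\hat A)+\chi^KU'(\hat A)(Q-\hat A)]$.
5. Choose $\hat U$ to minimize $\|RT_U-Y\|_{\mathcal L}$ over $\|U\|_{C^m(\mathbb R)}\le\log K$, to within $1/K$.
6. Output $\hat f=\hat U(\hat A)$ on $\Omega$.
7. If $\mathcal L\supset\mathcal L_\omega$, put $L=K^\tau$ and also output, for $x\in\omega$,
$$\tilde f(x)=\kappa_L*T_{\hat U}(x)+\langle Y,\,1_{\mathcal L}B[(\kappa_K-\kappa_L)(x-\cdot)]\rangle.$$

Line 4 cancels the first-order effect of the error in $\hat A$. Line 5 can be made measurable by searching a countable subset that is dense in $C^1_{\rm loc}$. Line 7 takes the lowest frequencies from the texture and the others from local FBP.

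### Lemma 3.1

*We have $\hat A-A\prec w^H$ on $\Omega$. Moreover, simultaneously for all $U$ and $\varphi$,*

$$\int_\Omega(T_U-U(A))\varphi\prec K^{-\beta}\|U\|_{C^2}\|\varphi\|_{C^1(\bar\Omega)}. \tag{13}$$

**Proof**—Fix $i$ and drop the index. Extend $W$ to white noise on all lines, and put

$$N(x)=\sigma\langle W,K^HB[\psi_K(x-\cdot)]\rangle.$$

By Eq. (2), $N$ is stationary with spectral density $O(\sigma^2K^{2H+1})=O(K^{-2})$, supported in $|\xi|\le2K$. Its variance is $\nu=O(1)$.

By Eqs. (1) and (5), fact (G) and the choice of $\ell$,

$$y-F'(X)Z_K-N\prec K^{-\beta}\quad\text{on }O_i\cap\Omega_K.$$

Since $Z_K,N\prec1$, we obtain, up to a uniform error $\prec K^{-\beta}$,

$$y^2-\nu-A=A(Z_K^2-1)+2F'(X)Z_KN+(N^2-\nu).$$

The three fields $Z_K^2-1$, $Z_KN$ and $N^2-\nu$ are $\prec1$ uniformly. Their $\|\cdot\|_*$ norms are $\prec1/K$, by Eq. (4) and Lemma 2.2. For the middle field we use $E\langle Z_KN,\varphi\rangle^2\lesssim K^{-2}\|Z_K\varphi\|_2^2$.

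Mollifying the coefficients $\chi_iA$ and $\chi_iF'(X)$ at scale $1/K$ changes them by $\prec K^{-\beta}$ and gives gradients $\prec K^{1-\beta}$. Therefore, simultaneously for all Lipschitz $\varphi$ supported in $\Omega_K$,

$$\langle Q-A,\varphi\rangle\prec K^{-1}\|\nabla\varphi\|_1+K^{-\beta}\|\varphi\|_1. \tag{14}$$

The kernel in line 3 is supported in $\{|x|\le1-w/2\}$, which lies in $\Omega_K$ for large $K$. Since $A\in C^s$ for all $s<H$, Taylor's formula and Eq. (14) give

$$\hat A-A\prec w^H+(Kw)^{-1}+K^{-\beta}\lesssim w^H.$$

The $x$-gradient of the kernel has integral zero and $L^1$ norm $O(1/w)$. The same argument gives $\nabla\hat A\prec w^{\beta-1}\le K^{1-\beta}$.

Finally, on $\Omega$,

$$T_U-U(A)=\chi^KU'(\hat A)(Q-A)+\big[U(\hat A)+U'(\hat A)(A-\hat A)-U(A)\big]-(1-\chi^K)U'(\hat A)(A-\hat A).$$

Apply Eq. (14) to the first term, using $\|\nabla\chi^K\|_1\lesssim1$ and the bound on $\nabla\hat A$. The bracket is $\prec w^{2H}\|U\|_{C^2}$, and $2H/(H+1)\ge\beta$. The last term is $\prec\|U\|_{C^2}$ and is supported on a set of area $\prec1/K$. This proves Eq. (13). ∎

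The next lemma shows that fitting a smooth function of one variable is almost well posed, however incomplete the scan is.

### Lemma 3.2

*For every $\tau\in(0,1)$ there is $m=m(H,\tau)\ge2$ such that all $v\in C^m(J)$ satisfy*

$$\|v\|_{L^\infty(J)}\le C\,\|v\|_{C^m(J)}^{\tau}\,\|R(v(X)1_\Omega)\|_{\mathcal L}^{1-\tau},$$

*with $C$ independent of $v$.*

**Proof**—Normalize $\|v\|_{C^m(J)}=1$. Put $\eta=\|v\|_\infty\le1$ and $d=\|R(v(X)1_\Omega)\|_{\mathcal L}$. Let $m_0$ be the integer in Lemma 2.4 for $\varepsilon=\beta/2$, and put $M=\|v\|_{C^{m_0}(J)}$. Extend $v$ to $\mathbb R$ with $C^{m_0}$ norm $O(M)$.

Let $x_0\in\bar\Omega$ and let $k$ be large, independently of $x_0$. The disk with center $(1-2k^{-1/2})x_0$ and radius $k^{-1/2}$ lies in some $O_i$. It stays at distance at least $k^{-1/2}$ from $\partial\Omega$. Testing Eq. (4) for $\psi^i$ with a nonnegative bump on this disk produces a point $x$ in it with $|Z_k(x)|\ge1/2$.

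At this point, Eqs. (1) and (5) give

$$v'(X(x))Z_k(x)=\langle R(v(X)1_\Omega),q^i_{k,x}\rangle+O(k^{-\beta/2}M).$$

The Sobolev norm of order 3 of $q^i_{k,x}$ is $O(k^{H+5})$. Also $|X(x)-X(x_0)|\lesssim k^{-\beta/4}$. Hence

$$\|v'\|_{L^\infty(J)}\lesssim k^{H+5}d+k^{-\beta/4}M.$$

On $J$, the function $v$ differs from a constant by $O(\|v'\|_\infty)$. Since $\|R1_\Omega\|_{\mathcal L}>0$, that constant is $O(d+\|v'\|_\infty)$. Interpolation gives $M\lesssim\eta^{1-m_0/m}$. Therefore

$$\eta\lesssim k^{H+5}d+k^{-\beta/4}\eta^{1-m_0/m}.$$

Take $k$ comparable to a large constant times $\eta^{-4m_0/(\beta m)}$. The last term is absorbed, and

$$\eta^{1+4(H+5)m_0/(\beta m)}\lesssim d.$$

For large $m$ the exponent is at most $1/(1-\tau)$. ∎

### Theorem 3.1

*Let $\mathcal L$ be any scan, let $0<\varepsilon<1$, and run the algorithm with $\tau=\varepsilon/4$. Let $f=F(X)1_\Omega$, where $X$ is a texture and $F$ is smooth with $F'F''\ne0$ on $X(\bar\Omega)$. With probability tending to one as $\sigma\to0$,*

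$$\|\hat f-f\|_{L^\infty(\Omega)}\le K^{-H/(H+1)+\varepsilon}. \tag{15}$$

*If $\mathcal L\supset\mathcal L_\omega$, then for each compact $D\subset\omega$, with probability tending to one,*

$$\|\tilde f-f\|_{L^\infty(D)}\le K^{-\min(H,1)+\varepsilon}. \tag{16}$$

**Proof**—On the two-dimensional space of lines, the Sobolev space of order 3 embeds in $C^1$, and backprojection preserves $C^1$ bounds. By duality, Eq. (13) gives

$$\|R(T_U-U(A)1_\Omega)\|_{\mathcal L}\prec K^{-\beta}$$

simultaneously for all $U$ allowed in line 5. Also $\sigma\|W\|_{\mathcal L}\prec\sigma\le K^{-\beta}$.

For large $K$ the true function $U_0$ is allowed. Comparing $\hat U$ with it yields

$$\|R((\hat U-U_0)(A)1_\Omega)\|_{\mathcal L}\prec K^{-\beta}.$$

Apply Lemma 3.2 to $v=(\hat U-U_0)\circ(F')^2$, whose $C^m(J)$ norm is $O(\log K)$. We obtain

$$\hat U(A)-f\prec K^{-\beta+\tau}\quad\text{on }\Omega. \tag{17}$$

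By Lemma 3.1, $\hat U(\hat A)-\hat U(A)\prec w^H$. This proves Eq. (15).

For Eq. (16), note that $\|\kappa_L\|_{C^1}\lesssim K^{3\tau}$. By Eqs. (13) and (17), the first term of $\tilde f$ differs from $\kappa_L*f$ by $\prec K^{-\beta+3\tau}$.

The Fourier transform in $s$ of $B(\kappa_K-\kappa_L)$ vanishes for $|t|\le cL$, and its $j$th derivative is $O(|t|^{1-j})$. Consequently,

$$|B(\kappa_K-\kappa_L)(s,\theta)|\lesssim L^{2-j}|s|^{-j}\qquad(j\ge3).$$

Unmeasured lines stay a fixed distance from $D$, so omitting them costs $O(K^{-\infty})$. The second term of $\tilde f$ is thus $(\kappa_K-\kappa_L)*f+O(K^{-\infty})$, plus Gaussian noise of variance $O(\sigma^2K^3)=O(K^{-2H})$. By (G), this noise is $\prec K^{-H}$ on $D$.

Finally, Hölder regularity gives $\kappa_K*f-f\prec K^{-H}$ on $D$. Adding these errors proves Eq. (16). ∎

We add two remarks. First, by Lemma 2.3 the theorem applies to almost every Matérn path when $F'F''$ has no zero, as for $F=\exp$. Together with Theorem 2.3, it identifies the optimal powers of the noise level:

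| Scan | Region | Optimal power of $\sigma$ |
|---|---|---|
| Interior | Disk with closure in the ROI | $\dfrac{2\min(H,1)}{2H+3}$ |
| Interior | Disk outside the ROI, or all of $\Omega$ | $\dfrac{2H}{(H+1)(2H+3)}$ |
| Limited angle | Any disk in $\Omega$ | $\dfrac{2H}{(H+1)(2H+3)}$ |

The powers do not depend on the size of the ROI or of the angular range. For $H\le1$, Theorem 2.3(i) shows that even a complete scan gives no better power in the ROI.

Second, if $F$ is known, line 5 can be replaced by $\hat U=U_0$. The proof of Lemma 3.1 uses only that $f$ is bounded and equals $F(X)$ on the disk under consideration. Running lines 1–4 on $\omega$ instead of $\Omega$ therefore gives Eq. (16) when the model holds only in the ROI and the exterior is an arbitrary bounded function.

## IV. Discussions and Conclusion

The results give a concrete form to the implicit sparse representation anticipated by Yu and Wang (2009). A textured image may have no smooth piece at all. Yet under the hypotheses of Theorem 3.1 it is a function of one variable applied to its own local energy, and that energy is visible in local data. Yu and Wang also proposed the average intensity and the standard deviation as prior information. By Theorem 2.2, even the complete law of a Gaussian Matérn image is insufficient. What succeeds here is a dependence of the local standard deviation on the local intensity, and its form need not be known.

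There is no conflict with the instability caused by invisible singularities. That instability concerns the worst case over a smoothness class. Adding an invisible function to a textured image generally breaks the relation between energy and grey level, and so leaves the model.

The analysis has limits. It relies on the homogeneity condition (4), and the algorithm uses $H$ and $\sigma$. Theorem 3.1 excludes jumps and inflection points of $F$, although the uniqueness theorems allow them. The rates are asymptotic, with constants that depend on the object and the scan, and logarithmic factors are left undetermined. No numerical or experimental evaluation is reported. We expect, but have not proved, that the smoothness assumption in Theorem 2.2 can be removed for monotone maps.

### Conjecture 4.1

*The criterion of Theorem 2.2 holds for every nondecreasing $F$, and hence for every grey-level histogram.*

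In conclusion, for Matérn textures and locally bounded grey-level maps that are smooth on a dense open set, a sloping affine piece of the map is the only obstruction to exact interior tomography. For a smooth unknown map with $F'F''\ne0$, the lines through an arbitrarily small ROI recover the whole object at a polynomial rate with the optimal exponent.
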